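\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the EXP4 Regret Bound\\ for Bandits with Fixed Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eldowa, Cesa-Bianchi, Metelli, and Restelli proved that the regret of EXP4 with $N$ fixed experts is at most $\sqrt{2T\mathcal{S}^*\log N}$. Here $\mathcal{S}^*$ adds up, over the actions, the gap between the largest and the smallest probability assigned by the experts. We give a self-contained proof with the same learning rate and the same constant. It uses no shifted losses, no regret bound for exponential weights, and no second-moment estimate. We write the probability of an action as a ratio, bound the numerator and the denominator separately, and integrate.
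\end{abstract}

\section{Introduction}
In bandits with expert advice, a learner chooses among $K$ actions for $T$ rounds and competes with the best of $N$ experts, each of which recommends a distribution over the actions. The classical algorithm is EXP4 \cite{auer}, whose regret is of order $\sqrt{TK\log N}$. When the recommendations form a fixed set $\Theta$ of \emph{policies}, McMahan and Streeter \cite{mcmahan} replaced $K$ with $\mathcal{S}(\Theta)=\sum_j\max_{\theta}\theta(j)$; see \cite[Theorem~18.3]{lattimore} for the corresponding result on EXP4 itself. The main result of Eldowa et al.\ \cite[Theorem~1]{source} is the bound $\sqrt{2T\mathcal{S}^*(\Theta)\log N}$, where the index $\mathcal{S}^*(\Theta)\le\mathcal{S}(\Theta)$, defined in \eqref{eq:index} below, vanishes as the policies approach one another.

The proof in \cite{source} has three stages. It shifts the losses, applies the second-order regret bound for exponential weights to the shifted estimates, and bounds their second moment. Later analyses follow the same plan with a different shift, and obtain bounds in terms of the chi-squared capacity of $\Theta$ \cite{capacity,improved}. The capacity is a smaller index, but those results cap the learning rate and contain a term of order $\log N$ that does not vanish with it. More recently, regret of order $\sqrt{\min\{K,N\}T}$ was obtained with a different algorithm \cite{causal}.

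We prove the bound of \cite{source} directly (Theorem~\ref{thm:main}) from one observation. If the scaled loss estimate of action $j$ grows by $u$, the probability of playing $j$ is multiplied by at least $\exp(-u(\max_\theta\theta(j)-\min_\theta\theta(j)))$. The maximum comes from the numerator of that probability and the minimum from its denominator. As a by-product, sharpening this one inequality gives a Hellinger-type bound (Theorem~\ref{thm:hellinger}). We do not revisit the mirror descent bound or the lower bounds of \cite{source}.

The tools we use are known. The closest argument is that of Abernethy, Lee, and Tewari \cite{smoothness} for multi-armed bandits. They follow a potential whose gradient is the action distribution along the coordinate of the played action, and control it through a Hessian condition called differential consistency. Our inequality \eqref{eq:ratio} is an integrated, action-dependent form of that condition. Comparing numerators and denominators is how one proves privacy of the exponential mechanism \cite{mcsherry}, for which only the range of the change in scores matters \cite{dong}. Multiplicative stability of this kind was used to bound regret in \cite{kalai}, and in \cite{lens} also for bandits with deterministic experts. Our contribution is the observation that, for the EXP4 potential written in the coordinates of the actions, this comparison yields exactly $\mathcal{S}^*(\Theta)$.

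\section{Problem Formulation}
Let $\Theta$ be a known set of $N\ge2$ distinct probability distributions on $[K]=\{1,\dots,K\}$. (With a single policy the regret is zero.) As in \cite{source}, every action has positive probability under some policy. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance and hidden from the learner. In round $t$ the learner picks $\theta_t\in\Theta$, an action $A_t$ is drawn from $\theta_t$, and the learner sees $A_t$ and $\ell_t(A_t)$. The regret is
\[
R_T=\E\sum_{t=1}^T\ip{\theta_t}{\ell_t}-\sum_{t=1}^T\ip{\theta^*}{\ell_t},
\]
where $\theta^*$ minimizes $\sum_t\ip{\theta}{\ell_t}$ over $\Theta$. We write $\E_{t-1}$ for the expectation given the first $t-1$ rounds, and $\be_j$ for the $j$-th coordinate vector of $\mathbb{R}^K$.

\section{EXP4 Regret Analysis}
Algorithm~\ref{alg:exp4} is the version of EXP4 studied in \cite{source}. Given the past, it plays action $j$ with probability $p_t(j)>0$.

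\begin{algorithm}[t]
\caption{EXP4 on a Fixed Policy Set}
\label{alg:exp4}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Theta$, $\eta>0$
\For{$t=1,\dots,T$}
\State Let $P_t(\theta)\propto\exp\big(-\eta\sum_{s<t}\hat\ell_s(\theta)\big)$
\State Let $p_t=\sum_{\theta}P_t(\theta)\,\theta$
\State Sample $\theta_t\sim P_t$ and $A_t\sim\theta_t$; receive $\ell_t(A_t)$
\State Let $\hat\ell_t(\theta)=\theta(A_t)\ell_t(A_t)/p_t(A_t)$ for all $\theta$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Bound}
Define
\begin{equation}\label{eq:index}
w_j=\max_{\theta\in\Theta}\theta(j)-\min_{\theta\in\Theta}\theta(j),
\qquad
\mathcal{S}^*(\Theta)=\sum_{j=1}^K w_j .
\end{equation}

\begin{theorem}[Eldowa et al.\ \cite{source}]\label{thm:main}
For every $\eta>0$, the regret of Algorithm~\ref{alg:exp4} obeys
\[
R_T\le\frac{\log N}{\eta}+\frac{\eta}{2}\,T\mathcal{S}^*(\Theta).
\]
Thus $\eta=\sqrt{\frac{2\log N}{T\mathcal{S}^*(\Theta)}}$ gives $R_T\le\sqrt{2T\mathcal{S}^*(\Theta)\log N}$.
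\end{theorem}

\begin{proof}
For $x\in\mathbb{R}^K$, let $\Phi(x)=-\log\big(\frac1N\sum_\theta e^{-\ip{\theta}{x}}\big)$. Then
\[
\partial_j\Phi(x)=\frac{\sum_\theta\theta(j)\,e^{-\ip{\theta}{x}}}{\sum_\theta e^{-\ip{\theta}{x}}}.
\]
Adding $u\ge0$ to $x(j)$ multiplies the numerator by at least $e^{-u\max_\theta\theta(j)}$ and the denominator by at most $e^{-u\min_\theta\theta(j)}$. Since $e^{-uw_j}\ge1-uw_j$,
\begin{equation}\label{eq:ratio}
\partial_j\Phi(x+u\be_j)\ge(1-uw_j)\,\partial_j\Phi(x).
\end{equation}

Let $x_t=\eta\sum_{s<t}\frac{\ell_s(A_s)}{p_s(A_s)}\be_{A_s}$. Then $P_t(\theta)\propto e^{-\ip{\theta}{x_t}}$, so $p_t(j)=\partial_j\Phi(x_t)$. With probability $p_t(j)$, round $t$ adds $\eta\ell_t(j)/p_t(j)$ to coordinate $j$ and leaves the others unchanged. Hence, by \eqref{eq:ratio},
\begin{align*}
&\E_{t-1}\big[\Phi(x_{t+1})-\Phi(x_t)\big]\\
&\qquad=\sum_j p_t(j)\int_0^{\eta\ell_t(j)/p_t(j)}\partial_j\Phi(x_t+u\be_j)\,du\\
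&\qquad\ge\sum_j p_t(j)^2\int_0^{\eta\ell_t(j)/p_t(j)}(1-uw_j)\,du\\
&\qquad=\eta\ip{p_t}{\ell_t}-\frac{\eta^2}{2}\sum_j w_j\,\ell_t(j)^2 .
\end{align*}
Take expectations and sum over $t$, using $\Phi(x_1)=0$, $p_t=\E_{t-1}\theta_t$, and $\ell_t(j)^2\le1$. This gives
\begin{align*}
\eta\,\E\sum_t\ip{\theta_t}{\ell_t}-\frac{\eta^2}{2}T\mathcal{S}^*(\Theta)
&\le\E\,\Phi(x_{T+1})\\
&\le\log N+\ip{\theta^*}{\E x_{T+1}},
\end{align*}
where the last step keeps only the term of $\theta^*$ in the sum defining $\Phi$. As $\E x_{T+1}=\eta\sum_t\ell_t$, dividing by $\eta$ proves the claim.
\end{proof}

\subsection{Comparison with the Original Proof}
The proof in \cite{source} introduces the auxiliary losses $\ip{\theta-q}{\ell_t}$, where $q(j)=\min_\theta\theta(j)$, together with a second estimator. It checks that this estimator is unbiased and nonnegative, and that the substitution changes neither the regret nor $P_t$. It then cites the second-order bound for exponential weights. The usual proof of that bound telescopes the same potential as above, using $\log(1+z)\le z$ and, for $z\ge0$, $e^{-z}\le1-z+z^2/2$. A last computation bounds the $P_t$-weighted second moment of the auxiliary estimates by $\mathcal{S}^*(\Theta)$.

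Of these steps we keep only the telescoping and the unbiasedness of importance weighting. The rest is replaced by \eqref{eq:ratio} and the integral of a linear function. In particular, there is no shift to choose, because the normalization of the weights already supplies the term $\min_\theta\theta(j)$.

\section{A Hellinger-Type Bound}
This section is not needed for Theorem~\ref{thm:main}. The numbers $w_j$ enter the proof above only through \eqref{eq:ratio}, so any nonnegative numbers satisfying that inequality can take their place. Let
\[
h_j=\Big(\max_{\theta\in\Theta}\sqrt{\theta(j)}-\min_{\theta\in\Theta}\sqrt{\theta(j)}\Big)^2,
\quad
\mathcal{H}(\Theta)=\sum_{j=1}^K h_j .
\]
We have $\mathcal{H}(\Theta)\le\mathcal{S}^*(\Theta)$, since $(\sqrt b-\sqrt a)^2\le b-a$ whenever $0\le a\le b$.

\begin{theorem}\label{thm:hellinger}
With $\eta=\sqrt{\frac{2\log N}{T\mathcal{H}(\Theta)}}$, the regret of Algorithm~\ref{alg:exp4} is at most $\sqrt{2T\mathcal{H}(\Theta)\log N}$.
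\end{theorem}

\begin{proof}
Fix $x$ and $j$, and put $a=\min_\theta\theta(j)$ and $b=\max_\theta\theta(j)$. Draw $\theta$ with probability proportional to $e^{-\ip{\theta}{x+u\be_j}}$ and let $X=\theta(j)$. The mean of $X$ is $m(u)=\partial_j\Phi(x+u\be_j)>0$, and differentiation gives $m'=m^2-\E X^2$. From $(b-X)(X-a)\ge0$ we get $\E X^2\le(a+b)m-ab$. Therefore\footnote{The first inequality is the Bhatia--Davis bound \cite{bhatia}. The resulting bound on the ratio of variance to mean is a form of the Shisha--Mond inequality \cite{shisha}.}
\[
-\frac{m'}{m}\le a+b-\frac{ab}{m}-m\le a+b-2\sqrt{ab}=h_j .
\]
It follows that $m(u)\ge e^{-uh_j}m(0)\ge(1-uh_j)m(0)$ for $u\ge0$. This is \eqref{eq:ratio} with $h_j$ in place of $w_j$, and the remainder of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\begin{exmp}[Two Policies]
Let $\Theta=\{\theta,\theta'\}$, and let $H^2=\frac12\sum_j(\sqrt{\theta(j)}-\sqrt{\theta'(j)})^2$ be the squared Hellinger distance. Then $\mathcal{H}(\Theta)=2H^2$, so Theorem~\ref{thm:hellinger} gives
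\[
R_T\le2\sqrt{H^2T\log2}
\]
for every $T$. By \cite[Theorem~6]{source}, if $T\ge1/(8\log(4/3)H^2)$, then every algorithm has regret at least $\frac1{13}\sqrt{H^2T}$ on some loss sequence. For such horizons, an upper bound of matching order was already obtained in \cite{capacity}. The bound above has the additional property that it tends to zero with $H$ when $T$ is fixed.
\end{exmp}

\section{Conclusion}
The index $\mathcal{S}^*(\Theta)$ is a sum of bounds on the rates at which EXP4 can lower the probabilities of the individual actions. These bounds can be read off the formula for the probabilities, and one integration turns them into the regret bound of \cite{source}. Any better bound on the rates gives a better regret bound through the same proof, with no restriction on the learning rate.

\end{document}
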